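# How small can the regularization be in the kernel $k$-sample problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the kernel Fisher discriminant statistic for a fixed number $k$ of samples of comparable sizes. Balogoun, Nkiet and Ogouyandjou study its null distribution for a bounded kernel, a covariance operator of infinite rank with $\sum_p\lambda_p^{1/2}<\infty$, and a regularization $\gamma_n\to0$ such that $n^{1/2}\gamma_n\to\infty$. We determine how far the last condition can be weakened when the centering and the scale may be any functions of the pooled sample. Under the null hypothesis, the permutation distribution of the statistic is asymptotically normal for all such kernels and distributions if and only if $\liminf n^{5/2}\gamma_n>0$. Under $\sum_p\lambda_p^q<\infty$, with $0<q\le1$, the exact exponent is $\min(1/q+1/2,\,2/q-1)$. An explicit normalization covers the whole range. Below it, every normalization fails in an example with the Gaussian kernel on a compact subset of $\ell^2$.

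## 1. Introduction

Kernel Fisher discriminant analysis compares distributions on a general space through their mean elements, standardized by a regularized covariance operator. When the regularization $\gamma_n$ vanishes, the statistic can have a normal null limit, and no resampling is needed. Harchaoui, Bach and Moulines [9] proved this for two samples, under a condition that forces $n^{1/2}\gamma_n\to\infty$. Balogoun, Nkiet and Ogouyandjou [1] introduced the $k$-sample statistic and stated a standard normal limit under $n^{1/2}\gamma_n\to\infty$, with no centering. That statement cannot hold as written, because their statistic is nonnegative. The normalization must therefore be changed, and we ask what the best possible change can achieve.

Related work uses other calibrations or other models. Hagrass, Sriperumbudur and Li [7] split the sample and compute permutation quantiles. Lacroix et al. [10] obtain non-asymptotic bounds for a spectrally truncated statistic. Chen et al. [4] and Li, Aue and Paul [11] obtain normal limits with a fixed regularization, for linear images of independent coordinates in dimension proportional to $n$. We know of no published lower bound that applies to all normalizations.

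We keep the assumptions of [1] on the kernel, the distribution and the sample sizes, and we require normality conditionally on the pooled sample. We show that the rate $n^{-1/2}$ can then be replaced by $n^{-5/2}$, and by nothing smaller. The positive part does not require the effective dimension to be $o(n)$. Its main step shows that the regularized inverse of an i.i.d. Gram matrix cannot be too close to a diagonal matrix. The negative part is an example in which two nearly equal observations govern the permutation distribution. All results concern the null hypothesis, and we make no claim about power.

Section 2 fixes the notation. Section 3 states the results and gives a matrix form of the statistic. Section 4 describes the counterexamples, and Section 5 contains the proofs.

## 2. Preliminary notions

Let $K$ be a measurable kernel on a metric space $\mathcal X$, with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(x)=K(x,\cdot)$. Let $\mathbb P$ be a Borel probability measure on $\mathcal X$. We number the assumptions as in [1].

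$(\mathscr A_1)$: $\|K\|_\infty<\infty$.

$(\mathscr A_2)$: $\mathcal H$ is dense in $L^2(\mathbb P)$.

We write $m$ and $V$ for the mean and the covariance operator of $\Phi(X)$, where $X\sim\mathbb P$. The positive eigenvalues of $V$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $e_1,e_2,\dots$.

The operator norm is $\|\cdot\|_{op}$, the Frobenius or Hilbert–Schmidt norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. For a matrix $T$ we put
$$\|T\|_o^2=\sum_{i\ne j}T_{ij}^2 .$$
Besides textbook tools, we use two known facts.

**(F1)** If $Z$ is a $J\times N$ matrix of independent fair signs, $N\to\infty$ and $J/N\to\infty$, then $\|J^{-1}Z^TZ-I\|_{op}\to0$ in probability. This follows from [14, Theorem 5.39].

**(F2)** For positive compact operators and $0<q\le1$, one has $\operatorname{tr}(A+B)^q\le\operatorname{tr}A^q+\operatorname{tr}B^q$ [12].

## 3. The $k$-sample problem

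Fix $k\ge2$ and put $\nu=k-1$. We observe $k$ independent i.i.d. samples of sizes $n_1,\dots,n_k$, and we set $n=\sum_jn_j$ and $P_j=n_j/n$. The hypothesis $\mathscr H_0$ says that all the samples have the same distribution $\mathbb P$. Throughout, $(\gamma_n)$ is a deterministic positive sequence tending to $0$, and $\tau=n\gamma_n$.

### 3.1 Test statistic

Let $\widehat m_j$ and $\widehat V_j$ be the empirical mean and covariance of the features in sample $j$, with divisor $n_j$. Put $\widehat m=\sum_jP_j\widehat m_j$ and $\widehat W_n=\sum_jP_j\widehat V_j$. Before normalization, the statistic of [1] is
$$S_n=\sum_{j=1}^kn_j\big\|(\widehat W_n+\gamma_nI)^{-1/2}(\widehat m_j-\widehat m)\big\|_{\mathcal H}^2 .$$

List the observations in uniformly random order as $X_1,\dots,X_n$, with group labels $g_1,\dots,g_n$. Under $\mathscr H_0$, the $X_i$ are i.i.d., and the labels form an independent uniform arrangement. Let $\mathbb P^*$ denote probability given $X_1,\dots,X_n$, and let $F_0$ be the standard normal distribution function. The error of the best normalization is
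$$\mathcal D_n=\inf_{a\in\mathbb R,\ b>0}\ \sup_x\big|\mathbb P^*(S_n\le a+bx)-F_0(x)\big| .$$
The infimum is taken separately for each pooled sample, so $a$ and $b$ may depend on that sample, on $K$ and on $\mathbb P$.

**Remark 3.1.** Some conditioning is needed to make the question meaningful. Otherwise one could take $b$ huge and let $a/b$ be a normal variable extracted from the pooled sample.

The definition also covers the normalizations of [1] and [9]. They use $\operatorname{tr}[\widehat W_n^r(\widehat W_n+\gamma_nI)^{-r}]$ for $r=1,2$. By interlacing, these traces change by at most $\nu$ when $\widehat W_n$ is replaced by the pooled covariance, which does not depend on the labels. The change is negligible because both traces diverge when $V$ has infinite rank.

We now define a particular normalization. Let $\Lambda=(K(X_i,X_j))_{i,j}$, $Q=I-n^{-1}\mathbf 1\mathbf 1^T$, and
$$R=\tau\,Q(Q\Lambda Q+\tau I)^{-1}Q,\qquad \theta=\frac{\operatorname{tr}R}{n-1},\qquad \kappa=\sum_{j=1}^k\frac1{P_j}-k^2 .$$
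We put
$$Z_n=\frac{\theta^2S_n-n\nu\theta(1-\theta)}{\sigma},\qquad 
\sigma^2=2\nu\|R\|_o^2+\kappa\sum_{i=1}^n\Big(R_{ii}-\frac{\operatorname{tr}R}{n}\Big)^2 .$$

### 3.2 Asymptotic distribution under $\mathscr H_0$

The remaining assumptions are as follows, where $0<q\le1$.

$(\mathscr A_3)$: $P_j\to\rho_j\in(0,1)$ for each $j$.

$(\mathscr A_4^q)$: $\sum_p\lambda_p^q<\infty$.

$(\mathscr A_5)$: $V$ has infinite rank.

The assumption in [1] and [9] is $(\mathscr A_4^{1/2})$, while $(\mathscr A_4^1)$ follows from $(\mathscr A_1)$. Define
$$\varphi_n(\lambda)=\min\Big\{\frac{\lambda}{n\gamma_n},\ \Big(\frac{\lambda}{n^2\gamma_n}\Big)^{2/3},\ \frac1n\Big\},\qquad 
\Theta_n=\sum_p\varphi_n(\lambda_p),\qquad \pi=\sum_j\rho_j^2\in(0,1).$$

**Theorem 3.1.** *Assume $(\mathscr A_1)$, $(\mathscr A_3)$, $(\mathscr A_5)$, $\gamma_n\to0$ and $\Theta_n\to0$. Then, under $\mathscr H_0$,*
$$\sup_x|\mathbb P^*(Z_n\le x)-F_0(x)|\to0\quad\text{in probability}.$$
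*In particular, $\mathcal D_n\to0$ in probability, and $Z_n$ converges in distribution to $\mathcal N(0,1)$.*

The main result gives the exact range of regularization.

**Theorem 3.2.** *Assume $(\mathscr A_3)$ and $\gamma_n\to0$. Let $0<q\le1$ and*
$$\beta=\min\Big\{\frac1q+\frac12,\ \frac2q-1\Big\}.$$

*(i) If $\liminf n^\beta\gamma_n>0$, the conclusion of Theorem 3.1 holds for every pair $(K,\mathbb P)$ satisfying $(\mathscr A_1)$, $(\mathscr A_4^q)$ and $(\mathscr A_5)$.*

*(ii) If $\liminf n^\beta\gamma_n=0$, there is an atomless distribution $\mathbb P$ on a compact subset of $\ell^2$ with the following properties. For $K(x,y)=\exp(-2\|x-y\|^2)$, the assumptions $(\mathscr A_1)$, $(\mathscr A_2)$, $(\mathscr A_4^q)$ and $(\mathscr A_5)$ hold, and under $\mathscr H_0$*
$$\limsup_{n\to\infty}\ \Pr\Big(\mathcal D_n\ge\frac{\pi(1-\pi)}4\Big)\ge\frac14 .\tag{1}$$

The threshold is thus $n^{-5/2}$ under the assumptions of [1], and $n^{-1}$ if their summability assumption is dropped. The distribution in (ii) depends on the sequence $(\gamma_n)$, but not on $n$.

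The function $\varphi_n$ also gives a lower bound for any prescribed decay of the eigenvalues.

**Theorem 3.3.** *Assume $(\mathscr A_3)$ and $\gamma_n\to0$. Let $(\lambda_p^*)$ be positive, nonincreasing and summable, and suppose that*
$$\limsup_{n\to\infty}\ \sup_p\ p\,\varphi_n(\lambda_p^*)=\infty .$$
*Then there are a continuous kernel on a compact metric space and an atomless distribution that satisfy $(\mathscr A_1)$, $(\mathscr A_2)$, $(\mathscr A_5)$ and $\lambda_p\le\lambda_p^*$ for all $p$, and for which (1) holds under $\mathscr H_0$.*

**Remark 3.2.** For a general bound $(\lambda_p^*)$ a small gap remains. It is sufficient that $(\varphi_n(\lambda_p^*))_p$ tend to $0$ in $\ell^1$, and necessary that it stay bounded in weak $\ell^1$. The lower bounds are worst-case statements, and a particular pair $(K,\mathbb P)$ may allow a smaller $\gamma_n$.

**Remark 3.3.** If $\lambda_p\asymp p^{-3}$ and $\gamma_n=n^{-13/4}$, Theorem 3.2(i) applies with $q$ slightly above $1/3$. Yet the effective dimension $\sum_p\lambda_p/(\lambda_p+\gamma_n)$ has order $n^{13/12}$, which exceeds the sample size. If the eigenvalues decay exponentially, then $\Theta_n\to0$ as soon as $\log(1/\gamma_n)=o(n)$.

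### 3.3 Computation of the test statistic

Choose $u_1,\dots,u_k\in\mathbb R^\nu$ such that the $k\times k$ matrix with rows $\sqrt{P_j}\,(1,u_j^T)$ is orthogonal, and put $\xi_i=u_{g_i}$. Then
$$\sum_i\xi_i=0,\qquad\sum_i\xi_i\xi_i^T=nI,\qquad\langle u_j,u_l\rangle=\delta_{jl}/P_j-1 .$$
For a symmetric $n\times n$ matrix $T$, let $M(T)=\sum_{i,j}T_{ij}\xi_i\xi_j^T$. We claim that
$$S_n=n^2\operatorname{tr}\big(M(R)^{-1}\big)-n\nu .\tag{2}$$

Define $G:\mathbb R^n\to\mathcal H$ by $Gy=\sum_iy_i(\Phi(X_i)-\widehat m)$, so that $G^*G=Q\Lambda Q$. Put $\Sigma=GG^*+\tau I$. Let $U$ have rows $n^{-1/2}\xi_i^T$, and let $F=GU$. The between-group scatter is $FF^*$, and $n(\widehat W_n+\gamma_nI)=\Sigma-FF^*$. Hence $S_n=n\operatorname{tr}[F^*(\Sigma-FF^*)^{-1}F]$. The Woodbury identity gives
$$I+F^*(\Sigma-FF^*)^{-1}F=(I-F^*\Sigma^{-1}F)^{-1}=(U^TRU)^{-1},$$
and (2) follows.

Note that $0\preceq R\preceq Q$, and that on $\mathbf 1^\perp$ the inverse of $R$ is $I+Q\Lambda Q/\tau$. We shall also use the ridge regression identity
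$$y^TRy=\min_{c\in\mathbb R,\ f\in\mathcal H}\Big\{\sum_i(y_i-c-f(X_i))^2+\tau\|f\|_{\mathcal H}^2\Big\}.\tag{3}$$

## 4. A family of counterexamples

It is known that many weak features act on a Gram matrix like an additional ridge [2, 6]. We arrange for this to happen along a sparse sequence of sample sizes $N_l$. At each of them, two observations share their weak features with probability bounded away from zero.

Take positive integers $N_l,J_l$ and reals $\varepsilon_l\in(0,1/2]$, $a_l\in(0,1]$, for $l\ge1$. Put
$$r_l=2^{J_1+\dots+J_{l-1}},\qquad\tau_l=N_l\gamma_{N_l},\qquad t_l=\tau_l/\varepsilon_l .$$
We require
$$N_1\ge8,\qquad N_{l+1}\ge2^lN_l,\qquad\varepsilon_{l+1}\le\min\{\varepsilon_l/2,\ t_l\tau_l/N_l\},\tag{4}$$
$$\frac{r_l}{N_l}+\frac{N_l}{J_l}+t_l\Big(\sqrt{r_l}+\frac{N_l}{\sqrt{J_l}}\Big)\to0 .\tag{5}$$

On the compact metrizable space $\mathcal X=\prod_l\{-1,1\}^{J_l}$, define
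$$c_l(x,y)=\frac{\langle x_l,y_l\rangle}{J_l},\qquad k_l=\frac{e^{a_lc_l}-1}{e^{a_l}-1},\qquad K_l=1-\varepsilon_l+\varepsilon_lk_l,\qquad K=\prod_lK_l .$$
The kernel $k_l$ is a convex combination of the powers $c_l^p$, $p\ge1$. The weight of the first power is $a_l/(e^{a_l}-1)\ge\max(1/2,1-a_l)$. Consequently $|k_l|\le|c_l|$, the kernel $k_l-c_l/2$ is positive semidefinite, and $1-2\varepsilon_l\le K_l\le1$. So $K$ is a continuous kernel with $K(x,x)=1$.

Let $\mathbb Q_l$, $l\ge0$, be the law under which the first $l$ blocks consist of ones and all other coordinates are independent fair signs. Put
$$\mathbb P=\sum_{l\ge0}w_l\mathbb Q_l,\qquad w_l=\frac2{N_l}\quad(l\ge1),\qquad w_0=1-\sum_{l\ge1}w_l\ge\frac12 .$$
This law is atomless.

Every finite product of coordinates has a strictly positive coefficient in the Walsh expansion of $K$, and therefore belongs to $\mathcal H$. These products span a dense subspace of $C(\mathcal X)$, and they are orthonormal under $\mathbb Q_0$. Hence $(\mathscr A_1)$, $(\mathscr A_2)$ and $(\mathscr A_5)$ hold.

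**Lemma 4.1.** *Under $(\mathscr A_3)$, (4) and (5), the pair $(K,\mathbb P)$ satisfies (1).*

## 5. Proofs

The letter $C$ denotes constants depending only on $k$ and the $\rho_j$. We take $n$ large, so that $|\xi_i|\le C$.

### 5.1 Preliminary results

Let $T$ be a deterministic symmetric matrix with $T\mathbf 1=0$, and let $\bar T=\operatorname{tr}T/n$. Following the $U$-centering of [13], define
$$b_i=\frac n{n-2}(T_{ii}-\bar T),\qquad A_{ii}=0,\qquad A_{ij}=T_{ij}+\frac{b_i+b_j}n+\frac{\bar T}{n-1}\quad(i\ne j).$$
Then $\sum_ib_i=0$ and $A\mathbf 1=0$. The Frobenius distance from $A$ to the off-diagonal part of $T$ is at most $C\max_i|T_{ii}|$.

**Lemma 5.1.** *We have*
$$M(T)-\frac{n\operatorname{tr}T}{n-1}I=\sum_ib_i\xi_i\xi_i^T+\sum_{i\ne j}A_{ij}\xi_i\xi_j^T,\tag{6}$$
*and the expected squared Frobenius norm of this matrix is at most $C\|T\|_F^2$. Moreover, if $(Y_i)$ is exchangeable and $(Y_{ij})$ is symmetric and jointly exchangeable, then*
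$$\mathbb E\Big(\sum_ib_iY_i\Big)^2\le2|b|^2\,\mathbb EY_1^2,\qquad\mathbb E\Big(\sum_{i\ne j}A_{ij}Y_{ij}\Big)^2\le8\|A\|_F^2\,\mathbb EY_{12}^2 .\tag{7}$$

*Proof.* Identity (6) follows from $\sum_{j\ne i}\xi_j=-\xi_i$ and $\sum_i\xi_i\xi_i^T=nI$. Since $b$ and the rows of $A$ sum to zero, the left sides in (7) equal
$$|b|^2(\mathbb EY_1^2-\mathbb EY_1Y_2)\quad\text{and}\quad2\|A\|_F^2(\mathbb EY_{12}^2-2\mathbb EY_{12}Y_{13}+\mathbb EY_{12}Y_{34}).$$
The Cauchy–Schwarz inequality gives (7). Apply (7) to each entry of (6), after symmetrizing $\xi_i\xi_j^T$, and use $|b|+\|A\|_F\le C\|T\|_F$. $\square$

The next lemma uses classical ingredients. The variance correction involving $\kappa$ goes back to Box and Watson [3], the coupling is Hájek's [8], and the limit theorem for independent labels is of the type proved by de Jong [5].

**Lemma 5.2.** *Assume $(\mathscr A_3)$. Along any deterministic sequence of pooled samples with $\|R\|_o\to\infty$, the permutation distribution of $Z_n$ converges to $\mathcal N(0,1)$.*

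*Proof.* Put $\mu=n\theta$, $M=M(R)$ and $\Delta=M-\mu I$. Since $0\preceq R\preceq I$, we have $\mu\ge\|R\|_F^2\to\infty$. Lemma 5.1 gives $\mathbb E\|\Delta\|_F^2\le C\mu$. By (2),
$$\sigma Z_n=\mu^2\big(\operatorname{tr}M^{-1}-\nu/\mu\big)=-\operatorname{tr}\Delta+\operatorname{tr}(\Delta M^{-1}\Delta)=-\operatorname{tr}\Delta+O_P(1).$$
As $\sigma\to\infty$, it is enough to treat $\operatorname{tr}\Delta/\sigma$. Take $T=R$ in (6) and put $\omega_i=|\xi_i|^2-\nu$. Then $\operatorname{tr}\Delta$ equals
$$L=\sum_ib_i\omega_i+\sum_{i\ne j}A_{ij}\langle\xi_i,\xi_j\rangle .$$
Here $\mathbb E\omega_i=0$ and $\mathbb E\omega_i^2=\kappa$, so $|\omega_i|\le C\sqrt\kappa$. Also $\|A\|_{op}+\max_i|b_i|\le C$. The quantity $v^2=\kappa|b|^2+2\nu\|A\|_F^2$ satisfies $v/\sigma\to1$.

Partition $(0,1]$ into consecutive half-open intervals of lengths $P_1,\dots,P_k$, and take independent uniform variables $U_i$. The intervals containing the numbers $\operatorname{rank}(U_i)/n$ give a uniform arrangement of the labels. Those containing the $U_i$ give i.i.d. labels. The two labels of a given index differ with probability $o(1)$. Applying (7) to the differences shows that the two versions of $L$ differ by $o(v)$ in $L^2$. We may therefore take the $\xi_i$ to be i.i.d., with mean $0$ and covariance $I$.

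Put
$$h_i=\sum_jA_{ij}\xi_j,\qquad Y_i=b_i\omega_i+\langle\xi_i,h_i\rangle,\qquad Y_i'=b_i\omega_i+2\langle\xi_i,h_i\rangle,\qquad\Gamma=\sum_iY_iY_i' .$$
Then $L=\sum_iY_i$ and $\mathbb E\Gamma=v^2$. The variable $L-Y_i'$ does not involve $\xi_i$, and $Y_i$ has mean zero given the other labels. Let $\alpha_i^2=\kappa b_i^2+\sum_jA_{ij}^2$. We have $\alpha_i\le C$, $\sum_i\alpha_i^2\le v^2$ and $\mathbb EY_i^4+\mathbb EY_i'^4\le C\alpha_i^4$. Taylor's formula therefore gives, for $f$ with two bounded derivatives,
$$\Big|\mathbb E\Big[\frac Lvf\Big(\frac Lv\Big)\Big]-\mathbb E\Big[\frac\Gamma{v^2}f'\Big(\frac Lv\Big)\Big]\Big|\le\frac{\|f''\|_\infty}{v^3}\sum_i\mathbb E\big(|Y_i|Y_i'^2\big)\le\frac{C\|f''\|_\infty}v .$$

Now replace $\xi_l$ by an independent copy, and call the increment $\delta$. The term $Y_lY_l'$ changes by $O(\alpha_l^2)$ in $L^2$. The rest of $\Gamma$ changes by
$$\Big\langle\sum_iA_{il}\chi_i,\delta\Big\rangle+O(\alpha_l^2),\qquad\text{where }\chi_i=(3b_i\omega_i+4\langle\xi_i,h_i\rangle)\,\xi_i .$$
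The Efron–Stein inequality yields
$$\operatorname{Var}\Gamma\le C\sum_l\alpha_l^4+C\|A\|_{op}^2\sum_i\mathbb E|\chi_i|^2\le Cv^2 .$$
Thus $\Gamma/v^2\to1$ in $L^2$. By Stein's criterion, $L/v$ converges to $\mathcal N(0,1)$. $\square$

For $x\in\mathcal X$, put $z(x)=\Sigma^{-1/2}(\Phi(x)-\widehat m)$.

**Lemma 5.3.** *Append $d$ points $x_1,\dots,x_d$ to the pooled sample. Let $R^+$ be the resulting matrix, computed with the same $\tau$. Then:*

*(i) $R^+-(R\oplus0)$ lies between $0$ and $I$ and has rank at most $d$;*

*(ii) the block of $R^+$ indexed by the new points is the inverse of*
$$\big(\delta_{ab}+n^{-1}+\langle z(x_a),z(x_b)\rangle\big)_{a,b\le d}.$$

*Proof.* Adding terms cannot decrease the minimum in (3). The minimum is unchanged when the new responses equal the values predicted by the old minimizer, and this defines a subspace of codimension $d$. Together with $R^+\preceq I$, this proves (i).

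For (ii), set the old responses to zero and write $c+f(x)=c'+\langle f,\Phi(x)-\widehat m\rangle$. With $w=(\sqrt n\,c',\Sigma^{1/2}f)$, the criterion in (3) becomes
$$\|w\|^2+\sum_a\big(y_a-\langle w,(n^{-1/2},z(x_a))\rangle\big)^2 .$$
Its minimum over $w\in\mathbb R\oplus\mathcal H$ is the quadratic form of the stated inverse. $\square$

### 5.2 Proof of Theorem 3.1

By Lemma 5.2 and a subsequence argument, it suffices to prove that $\|R\|_o\to\infty$ in probability.

Let $X_{n+1},X_{n+2}$ be further independent observations. We write $\mathbb E'$ and $\mathbb P'$ for integration over them alone. Put
$$z=z(X_{n+1}),\qquad s=1+n^{-1}+\|z\|^2,\qquad B=\mathbb E'\big[s^{-2}\,z\otimes z\big].$$

*Step 1: it suffices to show that $n\|B\|_F\to\infty$ in probability.* Append both new points, and let $z',s'$ correspond to $X_{n+2}$. Inverting the $2\times2$ matrix in Lemma 5.3(ii) gives
$$|R^+_{n+1,n+2}|\ge\frac{|n^{-1}+\langle z,z'\rangle|}{ss'} .$$
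The $\mathbb E'$-mean square of the right side is the squared Hilbert–Schmidt norm of the second moment operator of $(n^{-1/2},z)/s$. Since $B$ is a block of that operator,
$$\mathbb E'(R^+_{n+1,n+2})^2\ge\|B\|_F^2 .$$

Fix $c>0$. By Lemma 5.3(i), $\|R\|_o\le c$ implies $\|R^+\|_o\le c+2$. The $n+2$ observations are exchangeable, so
$$\begin{aligned}(c+2)^2&\ge\mathbb E\big[\|R^+\|_o^2\,\mathbf 1_{\{\|R^+\|_o\le c+2\}}\big]\\
&=(n+2)(n+1)\,\mathbb E\big[(R^+_{n+1,n+2})^2\,\mathbf 1_{\{\|R^+\|_o\le c+2\}}\big]\\
&\ge\mathbb E\big[n^2\|B\|_F^2\,\mathbf 1_{\{\|R\|_o\le c\}}\big].\end{aligned}$$
Hence $\Pr(\|R\|_o\le c)\le\Pr(n\|B\|_F\le t)+(c+2)^2/t^2$ for every $t>0$, which proves the claim.

*Step 2: $\|z\|^2=o_P(\sqrt n)$.* Put $x_p=\lambda_p/\tau$. Let $p_0$ be the number of $x_p$ above $n^{-1/2}$, and $p_1$ the number above $n^{-2}$. These two values are the break points of $\varphi_n$, and its definition gives
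$$p_0\le n\Theta_n,\qquad\sum_{p>p_0}x_p\le\sqrt n\,\Theta_n,\qquad\sum_{p_0<p\le p_1}x_p^{2/3}\le n^{2/3}\Theta_n,\qquad\sum_{p>p_1}x_p\le\Theta_n .\tag{8}$$

Append only $X_{n+1}$, and let $\Lambda^+$ be the enlarged Gram matrix. Let $\Pi$ project $\mathbb R^{n+1}$ onto the orthogonal complement of $\mathbf 1$ and of the vectors $(e_p(X_i))_{i\le n+1}$, $p\le p_0$. Let $y$ be the last column of $\Pi$. Then $|y|\le1$, and exchangeability gives
$$\mathbb E(1-y_{n+1})\le\frac{p_0+1}{n+1}\to0 .$$

Let $\zeta_i$ be the component of $\Phi(X_i)-m$ orthogonal to $e_1,\dots,e_{p_0}$. Replacing $\Lambda^+$ by the Gram matrix of the $\zeta_i$ does not change $\Pi\Lambda^+\Pi$. Using exchangeability again,
$$\mathbb E\,y^T\Lambda^+y=\frac{\mathbb E\operatorname{tr}(\Pi\Lambda^+\Pi)}{n+1}\le\mathbb E\|\zeta_1\|^2\le\tau\sqrt n\,\Theta_n .$$
Since $y\perp\mathbf 1$, the Cauchy–Schwarz inequality for the form $R^+$ gives
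$$y_{n+1}^2\le R^+_{n+1,n+1}\big(|y|^2+y^T\Lambda^+y/\tau\big).$$
But $R^+_{n+1,n+1}=1/s$ by Lemma 5.3(ii), so $s=o_P(\sqrt n)$. We can therefore choose constants $L_n=o(\sqrt n)$ such that $\mathbb P'(\|z\|^2>L_n)\to0$ in probability.

Now fix an integer $r$ and put $\delta=\lambda_r/(8\|K\|_\infty)$, which is positive by $(\mathscr A_5)$. We distinguish two kinds of pooled samples.

*Step 3: samples with $\mathbb P'(\|z\|>1)\le\delta$.* Let $f\in\operatorname{span}(e_1,\dots,e_r)$ and $h=\Sigma^{1/2}f$. Then $\langle h,z\rangle=\langle f,\Phi(X_{n+1})-\widehat m\rangle$. Since $s\le3$ when $\|z\|\le1$,
$$\langle h,Bh\rangle\ge\tfrac19\big(\langle f,Vf\rangle-4\|K\|_\infty\delta\|f\|^2\big)\ge\tfrac1{18}\langle f,Vf\rangle .$$
By the law of large numbers and $\gamma_n\to0$, with probability tending to one we have $\|h\|^2=\langle f,\Sigma f\rangle\le2n\langle f,Vf\rangle$ for all such $f$. In that case $nB$ has $r$ eigenvalues at least $1/36$, so $n\|B\|_F\ge\sqrt r/36$.

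*Step 4: samples with $\mathbb P'(\|z\|>1)>\delta$.* Let $z_0=z\mathbf 1_{\{\|z\|^2\le L_n\}}$. We have $\|z\|^2/s\ge1/3$ when $\|z\|>1$. By Step 2, outside an event of vanishing probability,
$$\mathbb E'\big[\|z_0\|^2/s\big]\ge\delta/6 .$$

Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of $\mathbb E'[z_0\otimes z_0]$, with orthonormal eigenvectors $f_p$. Their sum is at most $L_n$. Moreover,
$$\mathbb E'[z_0\otimes z_0]\preceq\Sigma^{-1/2}\big(V+(m-\widehat m)\otimes(m-\widehat m)\big)\Sigma^{-1/2},\qquad\Sigma\succeq\tau I .$$
So $\eta_{p+1}\le x_p$. From (8) and Hölder's inequality,
$$\sum_{p>p_1+1}\eta_p\le\Theta_n,\qquad\sum_{p\le p_1+1}\eta_p^{2/3}\le(p_0+1)^{1/3}L_n^{2/3}+n^{2/3}\Theta_n=o(n^{2/3}).$$

Each term $\mathbb E'[\langle z_0,f_p\rangle^2/s]$ is at most $\eta_p$. By Cauchy–Schwarz it is also at most $(\eta_p\langle f_p,Bf_p\rangle)^{1/2}$. Use the first bound for $p>p_1+1$ and the second for the other indices. Hölder's inequality with exponents $4/3$ and $4$ gives
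$$\frac\delta6\le\Theta_n+\Big(\sum_{p\le p_1+1}\eta_p^{2/3}\Big)^{3/4}\|B\|_F^{1/2}\le\Theta_n+o(1)\,(n\|B\|_F)^{1/2},$$
where the $o(1)$ is deterministic. For large $n$ this again forces $n\|B\|_F\ge\sqrt r/36$.

Thus $\Pr(n\|B\|_F\ge\sqrt r/36)\to1$ for every $r$, and Step 1 completes the proof. $\square$

### 5.3 Proof of Lemma 4.1

Take $n=N_l$, and write $J,r,\varepsilon,t$ for $J_l,r_l,\varepsilon_l,t_l$. Put $K_{<l}=\prod_{i<l}K_i$. This kernel has rank at most $r$, equals $1$ on the diagonal, and takes values in $[0,1]$.

*Step 1: an event of probability at least $1/4$.* Generate each observation by first drawing its mixture component. By (4), with probability tending to $2e^{-2}$, exactly two observations come from $\mathbb Q_l$ and none comes from a later component. Condition on such a choice of components. Since the labels are exchangeable, we may call these two observations $X_1$ and $X_2$. They agree in their first $l$ blocks.

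The $l$-th blocks of $X_3,\dots,X_n$ are independent and uniform. Multiplying all the $l$-th blocks coordinatewise by one independent uniform sign vector preserves their inner products. Hence $C_0=(c_l(X_i,X_j))_{2\le i,j\le n}$ is distributed as for $n-1$ independent uniform vectors. In particular, $\mathbb E\|C_0-I\|_F^2\le n^2/J$. By (F1) and Markov's inequality, the bounds
$$C_0\succeq I/2,\qquad\|C_0-I\|_F\le10n/\sqrt J$$
hold with conditional probability at least $0.99-o(1)$.

Since $0.99\cdot2e^{-2}>1/4$, all these properties hold together with probability at least $1/4$ for large $l$. The estimates below are uniform over such samples.

*Step 2: the form of $R$.* Replace $K$ by $K_{<l}K_l$, and call the new matrices $\Lambda'$ and $R'$. Each Gram entry changes by at most $4\varepsilon_{l+1}$. The resolvent identity and (4) give
$$\|R-R'\|_F\le4n\varepsilon_{l+1}/\tau\le4t .$$

Write $\Lambda'=\varepsilon(\Lambda_0+\Lambda_1)$, where $\Lambda_1$ is the Gram matrix of $K_{<l}k_l$. Then $\Lambda_0\succeq0$ has rank at most $r$. Both matrices annihilate $u=2^{-1/2}(1,-1,0,\dots,0)^T$.

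By the Schur product theorem, the submatrix of $\Lambda_1$ on the indices $2,\dots,n$ is at least $I/4$. If $y\perp u$, then $y^T\Lambda_1y$ is the quadratic form of this submatrix at $(2y_2,y_3,\dots,y_n)$. So $\Lambda_1\succeq I/4$ on $u^\perp$. Also, $|k_l|\le|c_l|$ gives
$$\|\Lambda_1-I\|_F^2\le2+2\|C_0-I\|_F^2 .$$

We have $R'u=u$ and $R'\mathbf 1=0$. On $\{\mathbf 1,u\}^\perp$, the matrix $R'$ equals $t(tI+\Lambda_0+\Lambda_1)^{-1}$, with $\Lambda_0$ and $\Lambda_1$ compressed to that subspace. Deleting $\Lambda_0$ changes it by a matrix of rank at most $r$ and operator norm at most $4t$. Replacing $\Lambda_1$ by $I$ then changes it by at most $4t\|\Lambda_1-I\|_F$ in Frobenius norm. Therefore
$$R=uu^T+\frac t{1+t}\,Q+T,\qquad T\mathbf 1=0,\qquad\|T\|_F\le\eta:=Ct\Big(\sqrt r+\frac n{\sqrt J}\Big).$$

By (5), $t\to0$, $\eta\to0$ and $|\operatorname{tr}T|\le\sqrt n\,\eta=o(nt)$. Put
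$$\mu=\frac{nt}{1+t}+\frac{n\operatorname{tr}T}{n-1}.$$
Then $\mu\sim nt$, and so $\eta/\mu\to0$.

*Step 3: a gap in the permutation distribution.* By Lemma 5.1,
$$M(R)=\mu I+\tfrac12(\xi_1-\xi_2)(\xi_1-\xi_2)^T+O_{\mathbb P^*}(\eta).$$
Put $h=|\xi_1-\xi_2|^2/2$. Inverting this relation gives
$$Y:=\mu(\mu+1)\Big(\frac\nu\mu-\operatorname{tr}M(R)^{-1}\Big)=\frac{h(\mu+1)}{\mu+h}+O_{\mathbb P^*}\Big(\eta+\frac\eta\mu\Big).$$
By (2), $Y$ is a nonconstant affine function of $S_n$, with coefficients that do not depend on the labels.

If $g_1=g_2$, which has probability tending to $\pi$, the main term is $0$. Otherwise $h=(P_{g_1}^{-1}+P_{g_2}^{-1})/2\ge1$, and the main term is at least $1$. Hence
$$\mathbb P^*(Y>-\tfrac14)\to1,\qquad\mathbb P^*(Y>\tfrac14)\to1-\pi,\qquad\mathbb P^*(Y>\tfrac34)\to1-\pi .$$

The survival function $\bar F$ of any normal law is log-concave, so $\bar F(\frac14)^2\ge\bar F(-\frac14)\bar F(\frac34)$. Let $\delta=\pi(1-\pi)/4$. If $\mathcal D_n<\delta$ held for such samples with arbitrarily large $l$, we would obtain
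$$(1-\pi+\delta)^2\ge(1-\delta)(1-\pi-\delta).$$
This says that $\delta(4-3\pi)\ge\pi(1-\pi)$, which is false. Thus $\mathcal D_n\ge\delta$ on the event of Step 1 for all large $l$. $\square$

### 5.4 Proof of Theorem 3.2

(i) The ratio $\varphi_n(\lambda)/\lambda^q$ is largest at one of the break points $\lambda=\gamma_n/n$ and $\lambda=\gamma_n\sqrt n$. Evaluating it there gives
$$\varphi_n(\lambda)\le\lambda^q\gamma_n^{-q}\max\{n^{q-2},\,n^{-1-q/2}\}=\Big(\frac\lambda{n^\beta\gamma_n}\Big)^q .$$
Also $\varphi_n\le1/n$. Dominated convergence yields $\Theta_n\to0$, and Theorem 3.1 applies.

(ii) We choose the parameters of Section 4 recursively. At stage $l$, first choose $0<\delta_l\le2^{-l}$ below the bound that (4) places on $\varepsilon_l$. For an integer $N_l\ge l$ to be specified, put
$$J_l=\begin{cases}lN_l&\text{if }q\le2/3,\\ N_l^2&\text{if }q>2/3,\end{cases}\qquad\varepsilon_l=\delta_lJ_l^{1-1/q},\qquad a_l=-\log(1-\varepsilon_l).$$
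Then $\varepsilon_l\le\delta_l$, $a_l\le2\varepsilon_l$ and $N_l/\sqrt{J_l}\ge1$. In both cases
$$t_l\frac{N_l}{\sqrt{J_l}}=\delta_l^{-1}\gamma_{N_l}N_l^2J_l^{1/q-3/2}$$
equals $N_l^\beta\gamma_{N_l}$ times a factor that does not depend on $N_l$. Since $\liminf n^\beta\gamma_n=0$, we can choose $N_l$ so that (4) holds and the expression in (5) is at most $2/l$. Lemma 4.1 gives (1).

With this choice of $a_l$ we have $K_l=e^{-a_l(1-c_l)}$. The map
$$x\mapsto\big(\sqrt{a_l/(4J_l)}\;x_l\big)_{l\ge1}$$
identifies $\mathcal X$ with a compact subset of $\ell^2$, and $K$ with $\exp(-2\|x-y\|^2)$.

It remains to check $(\mathscr A_4^q)$. Let $\Omega_l$ be the uncentered second moment operator of $\Phi$ under $\mathbb Q_l$. Its nonzero eigenvalues are those of the integral operator of $K$ on $L^2(\mathbb Q_l)$. That operator is a tensor product over the free coordinates, and a coordinate of block $i$ contributes the two eigenvalues $(1\pm e^{-2a_i/J_i})/2$. Thus
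$$\operatorname{tr}\Omega_l^q\le\prod_i\big(1+(a_i/J_i)^q\big)^{J_i}\le\exp\Big(\sum_i(2\delta_i)^q\Big)<\infty ,$$
uniformly in $l$. Since $V\preceq\sum_lw_l\Omega_l$ and $\sum_lw_l^q<\infty$, (F2) gives $\operatorname{tr}V^q<\infty$. $\square$

### 5.5 Proof of Theorem 3.3

*Step 1: choice of the parameters.* At stage $l$, the number $r=r_l$ is known. For any $L$ there are arbitrarily large $n$, and indices $p$, with $p\varphi_n(\lambda_p^*)\ge L$. This means that
$$p\ge Ln,\qquad p\lambda_p^*\ge L\tau,\qquad p^{3/2}\lambda_p^*\ge L^{3/2}n\tau .$$
Set $N_l=n$, $J_l=\lfloor p/(2r)\rfloor$ and $\varepsilon_l=J_l\lambda_p^*/2$. For $L\ge2r$ we have $J_l\ge p/(4r)$, and so
$$\frac{N_l}{J_l}\le\frac{4r}L,\qquad t_l\le\frac{8r}L,\qquad t_l\frac{N_l}{\sqrt{J_l}}\le2\Big(\frac{4r}L\Big)^{3/2}.$$
Moreover $\varepsilon_l\le p\lambda_p^*$, which tends to $0$ as $n\to\infty$ because $(\lambda_p^*)$ is monotone and summable.

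Taking $L$ large and then $n$ large, we satisfy (4) and make the expression in (5) at most $1/l$. We can also meet any further upper bound on $\varepsilon_l$ fixed at an earlier stage. We require $2\varepsilon_1\le\lambda_2^*$. Finally, we choose $a_l$, and restrict $\varepsilon_{l+1}$, so that
$$a_l+2\varepsilon_{l+1}\le\tfrac12\min\{\lambda_p^*,\ \lambda^*_{r_{l+1}+1}\}.\tag{9}$$
Lemma 4.1 gives (1).

*Step 2: the eigenvalues.* Expand $k_l$ in powers of $c_l$, and separate the constant $\prod_{i>l}(1-\varepsilon_i)$ from $\prod_{i>l}K_i$. This gives
$$K=\alpha K_{<l}+\alpha'K_{<l}\,c_l+K',$$
where $\alpha\ge0$, $0\le\alpha'\le\varepsilon_l$, and $K'$ is a positive semidefinite kernel with $K'(x,x)\le a_l+2\varepsilon_{l+1}$.

Consider the three integral operators on $L^2(\mathbb P)$. The first has rank at most $r$, and the third has norm at most $a_l+2\varepsilon_{l+1}$. The second has rank at most $rJ_l$, and its second eigenvalue is at most $\varepsilon_l/J_l=\lambda_p^*/2$. Indeed, under $\mathbb Q_i$ with $i<l$, block $l$ is uniform and independent of the earlier blocks, so the second moment operator of the feature map of $K_{<l}c_l$ has norm at most $1/J_l$. Under all the other components, this feature map takes one and the same value.

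The eigenvalues of $V$ are at most those of the integral operator of $K$. Since $r+rJ_l\le p$, Weyl's inequalities and (9) give
$$\lambda_j\le\lambda_p^*\quad(j\ge r_l+2),\qquad\lambda_j\le\lambda^*_{r_{l+1}+1}\quad(j>p).$$
Hence $\lambda_j\le\lambda_j^*$ for $r_l+2\le j\le r_{l+1}+1$. As $r_1=1$, these ranges cover all $j\ge3$. For $j\le2$, the kernel $K-\prod_i(1-\varepsilon_i)$ is positive semidefinite, so
$$\lambda_j\le\operatorname{tr}V\le1-\prod_i(1-\varepsilon_i)\le2\varepsilon_1\le\lambda_2^*\le\lambda_j^* .\qquad\square$$

## References

[1] A. S. K. Balogoun, G. M. Nkiet, C. Ogouyandjou. Kernel based method for the $k$-sample problem. arXiv:1812.00100, 2018.

[2] P. L. Bartlett, P. M. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* 117, 2020.

[3] G. E. P. Box, G. S. Watson. Robustness to non-normality of regression tests. *Biometrika* 49, 1962.

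[4] L. S. Chen, D. Paul, R. L. Prentice, P. Wang. A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Amer. Statist. Assoc.* 106, 2011.

[5] P. de Jong. A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 1987.

[6] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.

[7] O. Hagrass, B. K. Sriperumbudur, B. Li. Spectral regularized kernel two-sample tests. arXiv:2212.09201, 2022.

[8] J. Hájek. Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* 32, 1961.

[9] Z. Harchaoui, F. Bach, E. Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. arXiv:0804.1026, 2008.

[10] P. Lacroix, B. Michel, F. Picard, V. Rivoirard. Non-asymptotic two-sample kernel testing with the spectrally truncated normalized MMD. arXiv:2604.07153, 2026.

[11] H. Li, A. Aue, D. Paul. High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* 26, 2020.

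[12] C. A. McCarthy. $c_p$. *Israel J. Math.* 5, 1967.

[13] G. J. Székely, M. L. Rizzo. Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2014.

[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
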